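# All Weighted ERMs Can Fail in Stochastic Convex Optimization: A Threshold at Accuracy $e^{-\tilde\Theta(\sqrt m)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Burla and Livni constructed a stochastic convex problem on which, given $m$ examples, every minimizer of the empirical risk up to accuracy $\Theta(m^{-3/2})$ overfits. We determine how far this phenomenon extends when the learner may reweight its examples.

We construct an instance in dimension $O(m\log m)$ on which, for every sample and every choice of weights, every minimizer up to accuracy $\epsilon=m^{-\sqrt m}$ has constant excess risk. The exponent is optimal up to a logarithm. With fixed, geometrically decaying weights, ERM with regularization $\epsilon$ has excess risk $O(\log(1/\epsilon)/\sqrt m)$ in every dimension, and we prove that no fixed weights have a better rate. The same weights replace the term $\eta T/m$ in the risk bound of Gradient Descent by $\log(\eta T)/\sqrt m$.

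## 1 Introduction

In Stochastic Convex Optimization (SCO), fitting the data too well can force a learner to overfit. Burla and Livni [5] gave a strong form of this statement. On their instance, whose dimension is linear in the sample size $m$, every point that minimizes the empirical risk to accuracy $\Theta(m^{-3/2})$ has constant excess risk. No rule for choosing among these points can help.

Their theorem measures fit by the *average* training loss. Many learning rules aggregate the losses differently. Distributionally robust optimization emphasizes hard examples, trimming discards them, and data selection keeps a subset. For convex losses, each of these rules returns a minimizer of some *weighted* empirical risk. This suggests the following question:

> Is there a convex problem on which every solution that fits the data overfits, however the examples are weighted? If so, how accurate must the fit be?

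One might expect weights to make no difference. The examples are i.i.d., and for a $\lambda$-strongly convex objective with weights $a$, the usual stability bound is $O(\|a\|^2/\lambda)$. This is smallest for uniform weights, and is vacuous for all weights once $\lambda\le 1/m$.

We show that such a problem exists, but that the critical accuracy is $e^{-\tilde\Theta(\sqrt m)}$ rather than inverse polynomial. Below this accuracy, one instance of nearly linear dimension defeats all weights on all samples, even weights chosen with knowledge of the distribution. Above it, one explicit weight vector succeeds on all problems. For example, on the instance of [5], the exact minimizer of a geometrically weighted empirical risk has expected excess risk $O(\log m/\sqrt m)$.

**Consequences for Gradient Descent.** It is also shown in [5] that Gradient Descent (GD) with step size $\eta$ and horizon $T$ can have constant excess risk once $\eta T=\Omega(m^{3/2})$. With geometric weights and small steps, we show that GD generalizes as long as $\eta T=e^{o(\sqrt m)}$, and that no fixed weights allow a longer horizon.

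### 1.1 Related Work

**Failure of ERMs.** Shalev-Shwartz et al. [16] gave the first convex problem whose unique ERM overfits. Their argument uses a coordinate that no example penalizes, so it does not depend on the weights. However, it needs exponential dimension and an accuracy that is at least exponentially small in $m$. Feldman [8] showed that some ERM can fail in linear dimension, and Carmon, Livni and Yehudayoff [6] proved a matching upper bound.

The closest work is [5]. We borrow its architecture: a *message* that records the sample, a *code* that causes overfitting, and a convex *link* function that ties them together.

**Weighted ERMs.** Weights appear in robust and tilted objectives [7, 12], in conditional risk bounds [19], and in learning from nonstationary data [4], where exponential decay is standard. Hanneke et al. [11] study weighted selection of examples from the entire population. We are not aware of earlier work in which fixed non-uniform weights on i.i.d. data improve the dependence on regularization or training time.

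**Gradient Descent.** Bassily et al. [2] proved the generalization bound $O(\eta\sqrt T+\eta T/m)$. The first term is necessary [1, 13]. For the second, [5] gives the lower bound $\Omega(\min\{1,\sqrt{\eta T/m^{3/2}}\})$ when $\eta T>\sqrt m$.

**Techniques.** Our lower bound embeds a logarithmic loss in a convex Lipschitz loss, in the spirit of [10], by convex interpolation [18]. It uses a real-valued analogue of Schulman's tree codes [15], and random Fourier features [14]. Our upper bound compares consecutive tail averages, as in the last-iterate analysis of [17]. Geometric scales also occur in iterative localization [9], which solves a sequence of re-centered problems. Here a single objective is minimized.

## 2 Preliminaries and Setup

Let $\mathcal W_d$ be the Euclidean unit ball in $\mathbb R^d$, and let $D$ be a distribution on a finite set $\mathcal Z$. A *loss* is a function $f:\mathcal W_d\times\mathcal Z\to\mathbb R$ that is convex and $1$-Lipschitz in its first argument. It is $\lambda$-strongly convex if $f(w,z)-\frac\lambda2\|w\|^2$ is convex in $w$.

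The population risk is $F(w)=\mathbb E_{z\sim D}f(w,z)$. The *excess risk* of $w$ is $F(w)-\min F$, which is at most $2$. We write $\Delta_n$ for the probability simplex in $\mathbb R^n$, and $t_+=\max\{t,0\}$. Throughout, $c>0$ and $m_0$ are universal constants.

**Weighted Empirical Risk Minimizers.** For a sample $S=(z_1,\dots,z_m)$ and $a\in\Delta_m$, let
$$F_{S,a}(w)=\sum_{i=1}^m a_i f(w,z_i).$$
We call $w$ an *$(a,\epsilon)$-ERM* if $F_{S,a}(w)\le\min F_{S,a}+\epsilon$. It is a *weighted $\epsilon$-ERM* if this holds for some $a$. By the minimax theorem,
$$\min_{a\in\Delta_m}\big(F_{S,a}(w)-\min F_{S,a}\big)=\max_{w'}\min_i\big(f(w,z_i)-f(w',z_i)\big).$$
Thus $w$ is a weighted $\epsilon$-ERM exactly when no point improves on it by more than $\epsilon$ on every training example.

In particular, consider any aggregate of the $m$ losses that is nondecreasing in each loss, and increases by $t$ when all losses do. Every $\epsilon$-minimizer of the aggregate is a weighted $\epsilon$-ERM. This covers the maximum, CVaR, worst-case averages over a set of weights, tilted risks, trimmed means and median-of-means.

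**Gradient Descent.** Fix a subgradient oracle $\nabla f$ with values of norm at most $1$. GD with weights $a$ starts at $w_0=0$ and iterates
$$w_t=\Pi\Big(w_{t-1}-\eta\sum_i a_i\nabla f(w_{t-1},z_i)\Big),$$
where $\Pi$ is the projection onto $\mathcal W_d$. Its output is $w_S^{\rm GD}=\frac1T\sum_{t=1}^Tw_t$. The standard bound on its optimization error is $2/(\eta T)+\eta/2$. Hence
$$\eta\le1/\sqrt T\quad\Longrightarrow\quad w_S^{\rm GD}\text{ is an }\big(a,\,3/(\eta T)\big)\text{-ERM}.\tag{1}$$

## 3 Main Results

### 3.1 Generalization Lower Bounds for Weighted ERMs

**Theorem 1.** *Let $m\ge m_0$ and $0<\epsilon\le m^{-100}$, and let $D$ be uniform on $\mathcal Z=[2m]$. There is an $\epsilon$-strongly convex loss in dimension $d=O(m\log m)$ such that, for every $S\in\mathcal Z^m$, every weighted $\epsilon$-ERM $w$ satisfies*
$$F(w)-\min F\ge c\min\Big\{1,\frac{\log(1/\epsilon)}{\sqrt m\,\log m}\Big\}.$$

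Taking $\epsilon=m^{-\sqrt m}$ gives constant excess risk. We have not optimized the exponent $100$.

The dimension is optimal up to the logarithm. For strictly convex losses, the population minimizer also minimizes a weighted average of some $d+1$ of the losses [11]. The conclusion of Theorem 1 therefore requires $d\ge m$.

If the weights are fixed in advance, we can remove the factor $\log m$, at the price of exponential dimension.

**Theorem 2.** *Let $m,\epsilon,D$ be as in Theorem 1, and fix $a\in\Delta_m$. There is an $\epsilon$-strongly convex loss in dimension $2^{O(m)}$ such that, for every $S\in\mathcal Z^m$, every $(a,\epsilon)$-ERM $w$ satisfies*
$$F(w)-\min F\ge c\min\Big\{1,\frac{\log(1/\epsilon)}{\sqrt m}\Big\}.$$

### 3.2 A Matching Upper Bound

For $m\ge2$ and $0<\epsilon\le1/\sqrt m$, put $n=\lfloor m/2\rfloor$ and $\rho=(\epsilon\sqrt m)^{1/n}$. Define the *geometric weights*
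$$a_i=(1-\rho)\rho^{i-1}\quad(i\le n),\qquad a_i=\frac{\rho^n}{m-n}\quad(i>n).\tag{2}$$

**Theorem 3.** *Fix any loss and distribution, in any dimension, and let $a$ be given by (2). Let $w_S$ minimize $F_{S,a}(w)+\frac\epsilon2\|w\|^2$ over $\mathcal W_d$. Then $w_S$ is an $(a,\epsilon)$-ERM and*
$$\mathbb E_{S\sim D^m}F(w_S)-\min F\le\frac{5+4\ln(1/\epsilon)}{\sqrt m}.$$
*If the loss is $\epsilon$-strongly convex, the same bound holds for the exact minimizer of $F_{S,a}$.*

By Markov's inequality, when $\log(1/\epsilon)=o(\sqrt m)$, no instance makes all weighted $\epsilon$-ERMs have constant excess risk with constant probability. Moreover, for $\epsilon\le m^{-100}$, Theorems 2 and 3 show that the optimal rate over fixed weights is
$$\Theta\big(\min\{1,\log(1/\epsilon)/\sqrt m\}\big).$$

### 3.3 Applications to Gradient Descent

**Theorem 4.** *Let $m\ge2$, $\eta\le1/\sqrt T$ and $\eta T\ge3\sqrt m$. For every loss and distribution, GD with the weights (2) for $\epsilon=3/(\eta T)$ satisfies*
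$$\mathbb E_{S\sim D^m}F(w_S^{\rm GD})-\min F\le2\eta\sqrt T+\frac{25+4\ln(\eta T)}{\sqrt m}.$$
*Conversely, if $m\ge m_0$ and $\eta T\ge3m^{100}$, then for every $a\in\Delta_m$ there is an instance on which GD with weights $a$ has excess risk $\Omega(\min\{1,\log(\eta T)/\sqrt m\})$.*

The converse is immediate from (1) and Theorem 2. The two bounds match when $\eta\sqrt T\le1/\sqrt m$.

## 4 Discussion

Forced overfitting at polynomial accuracy, as in [5], depends on how the examples are weighted. It can be avoided without changing the loss or strengthening the regularizer. At accuracy $e^{-\tilde\Theta(\sqrt m)}$ a second obstruction appears, and no weighting avoids it. Some questions remain.

**Adaptive weights.** Theorems 1 and 3 differ by a factor $\log m$. We do not know whether weights that depend on the sample can gain this factor over fixed weights.

**Dimension.** We do not know whether Theorem 1 holds with $d=O(m)$, or whether Theorem 2 holds in nearly linear dimension.

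**Smooth losses.** Both lower bounds use non-smooth losses. The threshold for smooth losses may be smaller.

## 5 Technical Overview

This section is informal. The proofs in Sections 6 and 7 do not rely on it.

### 5.1 Why decaying weights help

The lightest examples barely affect the output, so their training loss is close to the population risk. It is therefore enough to show that their training loss is nearly optimal.

Average the output over all examples after the $j$-th. By convexity, this does not hurt the first $j$ examples. By optimality, it then cannot help the remaining ones. But the averaged point treats all remaining examples alike, and its loss on example $j+1$ exceeds that of the output by at most one martingale increment.

So the tail of the sample is fitted almost as well as example $j+1$. Removing that example raises the weighted tail average by at most about $1-\rho$ times the increment. The increments sum to at most $\sqrt m$, and $1-\rho=O(\log(1/\epsilon)/m)$.

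### 5.2 Folding the logarithmic loss

A hard instance must lose about $1/\sqrt m$ at each of many scales of weight. We therefore record the weight of each $z\in[k]$ by a *level* $u_z\in[0,L]$, where level $u_z$ stands for weight $M^{u_z-L}$. Consider the logarithmic loss
$$-u_z+\psi(u),\qquad \psi(u)=\frac1{\ln M}\sum_{y=1}^kM^{u_y-L}.\tag{3}$$
Its weighted minimizer is exactly the vector of levels of the weights. Unseen points get level $0$, so the excess risk is $\Omega(L)$. However, the cube $[0,L]^k$ has radius of order $L\sqrt k$, and normalization leaves only $1/\sqrt k$. We must fold the cube into a ball of radius $O(\sqrt k)$ while keeping the losses convex and Lipschitz.

The *message* folds each coordinate onto a bounded curve. Near $u$, a linear function of the message reproduces the loss $-v_z$. It is too large to be a supporting hyperplane when $v_z$ is much larger than $u_z$.

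The *code* supplies a correction of order $v_z-u_z$. The *link* function must pay for this correction, in proportion to the weight of $z$. It can afford to do so if the correction reacts only to changes at levels above $u_z$. We thus need a code whose distance grows with the number of levels crossed, using only those higher levels. This is the analogue of the tree code property.

## 6 Proof of Theorems 1 and 2

Set $k=2m$. We take $m_0$ large enough for all numerical estimates below. Let $M\ge16$, so that $\ln M\ge2$, and let $L$ be an integer with
$$2+14\log_Mk\le L\le\sqrt k.\tag{4}$$

A sample $S$ and weights $a$ *induce* the vector $\alpha\in\Delta_k$ given by $\alpha_z=\sum_{i:z_i=z}a_i$. It has at most $m$ nonzero entries.

For any $\alpha\in\Delta_k$, define $u^\alpha\in[0,L]^k$ by $u^\alpha_z=(L+\log_M\alpha_z)_+$, with value $0$ when $\alpha_z=0$. Then
$$\alpha_z\le M^{u^\alpha_z-L},\quad\text{with equality whenever }u^\alpha_z>0.\tag{5}$$
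For $u,v\in[0,L]^k$, let
$$\mathcal E(u,v)=\sum_{y=1}^kM^{\max\{u_y,v_y\}-L}\min\{(u_y-v_y)^2,1\}.$$

A *layered code* for a set $\mathcal A\subseteq\Delta_k$ consists of a map $G:[0,L]^k\to\mathbb R^{d'}$ and vectors $c_{u,z}\in\mathbb R^{d'}$. Writing
$$Q_z(u,v)=\langle c_{u,z},G(u)-G(v)\rangle,$$
we require the following for all $u,v\in[0,L]^k$ and $z\in[k]$.

- **(C1)** $\|G(u)\|\le11\sqrt k$, $\|c_{u,z}\|\le300$, and $G$ is $k^5$-Lipschitz.
- **(C2)** $Q_z(u,v)\ge0$. If $v_z>u_z+5$, then $Q_z(u,v)\ge2(v_z-u_z)$.
- **(C3)** For every $\alpha\in\mathcal A$, we have $\sum_z\alpha_zQ_z(u^\alpha,v)\le\mathcal E(u^\alpha,v)/(8\ln M)$.

The theorems follow from three lemmas.

**Lemma 5.** *Suppose $\mathcal A\ne\emptyset$ has a layered code in dimension $d'$. Then there is an $M^{-2L}$-strongly convex loss in dimension $d'+O(k\log k)$ with the following property. If $\alpha\in\mathcal A$ has at most $m$ nonzero entries, then every $M^{-2L}$-minimizer of $\sum_z\alpha_zf(\cdot,z)$ has excess risk $\Omega(L/\sqrt k)$ under the uniform distribution on $[k]$. The implied constants are universal.*

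**Lemma 6.** *For $M=k^{11}$, the whole simplex $\Delta_k$ has a layered code in dimension $O(k\log k)$.*

**Lemma 7.** *Let $M=4000$ and $a\in\Delta_m$. The set of vectors induced by $a$, as $S$ ranges over $[k]^m$, has a layered code in dimension $L2^k$.*

To deduce the theorems, take
$$L=\min\big\{\lfloor\tfrac12\log_M(1/\epsilon)\rfloor,\ \lfloor\sqrt k\rfloor\big\}.$$
Then $\epsilon\le M^{-2L}$. Since $\epsilon\le m^{-100}$, condition (4) holds for both values of $M$. Lemmas 5 and 6 give Theorem 1, and Lemmas 5 and 7 give Theorem 2.

### 6.1 Proof of Lemma 5

We first construct the message.

**Claim 1.** *There are a $2$-Lipschitz curve $\nu:[0,L]\to\mathbb R^{O(\log k)}$ with $\|\nu(t)\|\le1$, and vectors $q_s$ with $\|q_s\|\le144$, such that $\phi_s(t)=\langle q_s,\nu(t)-\nu(s)\rangle$ satisfies, for all $s,t\in[0,L]$,*
$$\min\{s-t,1\}\le\phi_s(t)\le\begin{cases}s-t,&t\le s+5,\\4,&t>s+5.\end{cases}$$

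*Proof.* Take unit vectors $e_{-2},\dots,e_{L+6}$ whose pairwise inner products have absolute value at most $1/144$. By Hoeffding's inequality, normalized random sign vectors in dimension $O(\log k)$ have this property with positive probability. Put $\nu(j)=e_j$ at integers and interpolate linearly.

Let $i=\lfloor s\rfloor$. Choose $q_s$ in the span of the nine vectors $e_{i-2},\dots,e_{i+6}$ so that
$$\langle q_s,e_j\rangle=i-2-j\qquad(i-2\le j\le i+6).$$
The off-diagonal entries of their Gram matrix have absolute row sums below $1/2$. So $q_s$ exists, and its nine coefficients have absolute value at most $16$. Hence $\|q_s\|\le144$, and $|\langle q_s,e_j\rangle|\le1$ for all other $j$.

We have $\phi_s(t)=\langle q_s,\nu(t)\rangle+s-i+2$. There are three cases.

- If $i-2\le t\le i+6$, then $\phi_s(t)=s-t$.
- If $t<i-2$, then $-1\le\langle q_s,\nu(t)\rangle\le i-2-t$, since this holds at all integers up to $i-2$. Thus $1\le\phi_s(t)\le s-t$.
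- If $t>i+6$, then $t>s+5$ and $-8\le\langle q_s,\nu(t)\rangle\le1$. Thus $s-t\le\phi_s(t)\le4$. ∎

**The per-example term.** Define
$$\Phi(u)=\big(\nu(u_1),\dots,\nu(u_k),G(u)\big),\qquad\text{so that}\qquad\|\Phi(u)\|\le R:=12\sqrt k.$$
Let $g_{u,z}$ equal $q_{u_z}$ in the $z$-th block, $c_{u,z}$ in the last block, and zero elsewhere. Then $\|g_{u,z}\|\le444$. By Claim 1 and (C2),
$$\langle g_{u,z},\Phi(v)-\Phi(u)\rangle=\phi_{u_z}(v_z)-Q_z(u,v)\le u_z-v_z.\tag{6}$$
Here, when $\delta=v_z-u_z>5$, we used $4-2\delta\le-\delta$. Set
$$h(w,z)=\sup_{u\in[0,L]^k}\big\{-u_z+\langle g_{u,z},w-\Phi(u)\rangle\big\}.$$
This function is convex and $444$-Lipschitz in $w$. By (6), $h(\Phi(v),z)=-v_z$ for every $v$.

**The link function.** Let $\psi$ be as in (3). Put $\kappa=M^{-L-1}k^{-12}$ and $\bar g_\alpha=\sum_z\alpha_zg_{u^\alpha,z}$.

**Claim 2.** *For $\alpha\in\mathcal A$, $u=u^\alpha$ and every $v\in[0,L]^k$,*
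$$\psi(v)-\psi(u)+\langle\bar g_\alpha,\Phi(v)-\Phi(u)\rangle\ge\frac\kappa2\|\Phi(v)-\Phi(u)\|^2.$$

*Proof.* Write $\delta_z=v_z-u_z$. By Claim 1 and (5),
$$\alpha_z\phi_{u_z}(v_z)\ge\alpha_z\min\{-\delta_z,1\}\ge M^{u_z-L}\min\{-\delta_z,1\}.$$
The second step is an equality if $u_z>0$. If $u_z=0$, it holds because the minimum is nonpositive.

Next, for every real $\delta$,
$$M^\delta-1+\ln M\cdot\min\{-\delta,1\}\ge\tfrac14M^{\delta_+}\min\{\delta^2,1\}.$$
For $\delta\ge-1$, this follows from the elementary inequality $e^x-1-x\ge\frac14e^{x_+}\min\{x^2,1\}$ at $x=\delta\ln M$. For $\delta<-1$, the left side is at least $\ln M-1\ge1$.

Apply this at $\delta_z$, multiply by $M^{u_z-L}/\ln M$, and sum over $z$. We obtain
$$\psi(v)-\psi(u)+\sum_z\alpha_z\phi_{u_z}(v_z)\ge\frac{\mathcal E(u,v)}{4\ln M}.$$
By (C3) and the equality in (6), the left side of the claim is at least $\mathcal E(u,v)/(8\ln M)$.

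Finally, $L^2\le k$ gives $\mathcal E(u,v)\ge M^{-L}\|u-v\|^2/k$, while $\|\Phi(u)-\Phi(v)\|^2\le2k^{10}\|u-v\|^2$. The claim follows because $8\ln M\le Mk$. ∎

Define
$$p(w)=\sup_{\alpha\in\mathcal A}\Big\{\psi(u^\alpha)-\langle\bar g_\alpha,w-\Phi(u^\alpha)\rangle+\frac\kappa2\|w-\Phi(u^\alpha)\|^2\Big\}.$$
This function is $\kappa$-strongly convex, and is $445$-Lipschitz on the ball of radius $R$. By Claim 2, $p(\Phi(v))\le\psi(v)$ for every $v$. Equality holds when $v=u^\alpha$ with $\alpha\in\mathcal A$.

**The minimizer and its risk.** Let $\tilde f(w,z)=h(w,z)+p(w)$, and let $\tilde F$ be its average over $z\in[k]$. Fix $\alpha\in\mathcal A$ and put $u=u^\alpha$. Keep only the term indexed by $u$ in $h$, and the term indexed by $\alpha$ in $p$. The linear parts cancel, which gives
$$\sum_z\alpha_z\tilde f(w,z)\ge-\langle\alpha,u\rangle+\psi(u)+\frac\kappa2\|w-\Phi(u)\|^2.$$
Equality holds at $w=\Phi(u)$, so $\Phi(u)$ is the unique minimizer.

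If $\alpha$ has at most $k/2$ nonzero entries, then so does $u$, and
$$\tilde F(\Phi(u))=-\frac1k\sum_zu_z+\psi(u)\ge-\frac L2.$$
On the other hand, let $v$ have all entries equal to $L-\log_Mk$. By (4),
$$\tilde F(\Phi(v))\le-L+\log_Mk+\frac1{\ln M}\le-\frac{3L}4.$$

**Normalization.** Let $B=1000$, and set $f(w,z)=\tilde f(Rw,z)/(BR)$ on the unit ball. This loss is $1$-Lipschitz, and is $\kappa$-strongly convex since $R\ge B$. Its exact weighted minimizer has excess risk at least $L/(4BR)$.

By (4), $M^{-2L}\le\kappa/k^2$. Strong convexity therefore places every $M^{-2L}$-minimizer within distance $\sqrt2/k\le L/(8BR)$ of the exact one. Its excess risk is at least $L/(8BR)$. ∎

### 6.2 Proof of Lemma 6

Put $\gamma=k^{-3}$ and $b=\lceil k/L\rceil$. For $\ell\in[L]$, define $x_\ell(u)\in[0,1]^k$ by
$$x_\ell(u)_y=\min\{1,(u_y-\ell)_+\}.$$
We use two kinds of scalar *measurements* of $u$:

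- the *coordinates* $u_y$, for $y\in[k]$;
- the *checks at level $\ell$*, namely $\langle r_{\ell,t},x_\ell(u)\rangle$ for $t\in[60b]$, where $r_{\ell,t}\in[1,2]^k$ are fixed vectors.

There are at most $121k$ measurements. Each is $2\sqrt k$-Lipschitz and takes values in $[0,2k]$.

For an integer $\ell_0\ge1$, a measurement is *active for $(u,\ell_0)$* if it is a coordinate $y$ with $u_y>\ell_0$, or a check at a level $\ell\ge\ell_0$.

**Claim 3.** *The vectors $r_{\ell,t}$ can be chosen so that the following holds for all $u,v\in[0,L]^k$ and all integers $\ell_0,j\ge1$. If some $z$ has $u_z\le\ell_0$ and $v_z\ge\ell_0+2j$, then at least $jb$ measurements active for $(u,\ell_0)$ differ by at least $\gamma$ between $u$ and $v$.*

*Proof.* Draw all entries of all $r_{\ell,t}$ independently and uniformly from $[1,2]$.

*Sparse pairs.* Call $(\ell_0,j,\tilde u,\tilde v)$ a *test* if it satisfies the hypothesis of the claim, all entries of $\tilde u,\tilde v$ are multiples of $\gamma$, and both vectors vanish outside a common set of at most $3jb$ coordinates. Each entry has at most $k^4$ possible values. So, for a given $j$, there are at most $L(k^9)^{3jb}\le k^{28jb}$ tests.

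Fix a test, and consider the $60jb$ checks at levels $\ell_0+j\le\ell<\ell_0+2j$. At these levels, the $z$-th entry of $x_\ell(\tilde v)-x_\ell(\tilde u)$ equals $1$. Hence each check, independently, differs by less than $5k\gamma$ with probability at most $10k\gamma$. The probability that at least half of them do so is at most
$$2^{60jb}(10k\gamma)^{30jb}\le k^{-30jb}.$$
Since $\sum_{j\ge1}k^{-2jb}<1$, we can fix the vectors so that, in every test, at least $30jb$ of these checks differ by at least $5k\gamma$.

*General pairs.* Given $u,v,\ell_0,j,z$ as in the claim, let
$$E=\{y:u_y>\ell_0,\ |u_y-v_y|\ge\gamma\},\qquad A=\{y:u_y\le\ell_0,\ v_y\ge\ell_0+j\}.$$
If $|E|\ge jb$, the coordinates in $E$ suffice. So assume $|E|\le jb-1$.

Suppose first that $|A|\ge2jb$. For $\ell_0\le\ell<\ell_0+j$, the entries of $x_\ell(v)-x_\ell(u)$ equal $1$ on $A$, are at least $-1$ on $E$, and are at least $-\gamma$ elsewhere. Each of the $60jb$ checks at these levels therefore differs by at least
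$$2jb-2(jb-1)-2k\gamma\ge1.$$

Suppose instead that $|A|<2jb$. Obtain $\tilde u,\tilde v$ by rounding $u,v$ down to multiples of $\gamma$ on $A\cup E$, and setting all other entries to zero. Since $z\in A$ and $1/\gamma$ is an integer, this gives a test.

For $\ell\ge\ell_0+j$, the entries of $x_\ell(v)-x_\ell(u)$ outside $A\cup E$ have absolute value at most $\gamma$. Thus this vector is within $2\gamma$ of $x_\ell(\tilde v)-x_\ell(\tilde u)$ in every entry. It follows that at least $30jb$ active checks differ between $u$ and $v$ by at least $5k\gamma-4k\gamma\ge\gamma$. ∎

We next map each measurement to a sphere.

**Claim 4.** *There is a $4k^3$-Lipschitz curve $\mu$ on the unit sphere of $\mathbb R^{O(\log k)}$ such that $\langle\mu(s),\mu(s')\rangle\le1/2$ whenever $\gamma\le|s-s'|\le2k$.*

*Proof.* Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[0,4/\gamma]$, and set
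$$\mu(s)=N^{-1/2}(\cos\omega_is,\sin\omega_is)_{i\le N}.$$
With $t=|s-s'|$, the inner product is $\frac1N\sum_i\cos\omega_it$. For $t\ge\gamma$, its mean is at most $1/4$.

For $N=O(\log k)$, Hoeffding's inequality gives a choice for which it is at most $3/8$ on a grid of spacing $\gamma/32$ in $[\gamma,2k]$. It is $4/\gamma$-Lipschitz in $t$, so it is at most $1/2$ on the whole interval. ∎

**The code.** Let $G(u)=(\mu(\sigma(u)))_\sigma$, where $\sigma$ ranges over all measurements. Given $u$ and $z$, set $\ell_0=\lceil u_z\rceil+1$. Let $c_{u,z}$ equal $\frac{24}b\mu(\sigma(u))$ in the blocks active for $(u,\ell_0)$, and zero elsewhere. Then
$$Q_z(u,v)=\frac{24}b\sum_{\sigma\text{ active}}\big(1-\langle\mu(\sigma(u)),\mu(\sigma(v))\rangle\big).$$

**Proof of (C1).** We have $\|G(u)\|\le11\sqrt k$ and $\|c_{u,z}\|\le264\sqrt k/b\le264$. The Lipschitz constant of $G$ is at most $11\sqrt k\cdot4k^3\cdot2\sqrt k\le k^5$.

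**Proof of (C2).** Every summand is nonnegative. If $\delta=v_z-u_z>5$, take $j=\lfloor(v_z-\ell_0)/2\rfloor$. Then $j\ge1$ and $\delta<2j+4\le6j$. By Claims 3 and 4, at least $jb$ summands are at least $1/2$. Hence $Q_z(u,v)\ge12j\ge2\delta$.

**Proof of (C3).** Let $u=u^\alpha$ and fix $z$. Put
$$Y=\{y:\max\{u_y,v_y\}>\ell_0\},\qquad\Sigma=\sum_{y\in Y}\min\{(u_y-v_y)^2,1\}.$$
An active measurement changes by at most $2\sum_{y\in Y}|u_y-v_y|$. The square of this quantity is at most $4kL^2\Sigma\le4k^2\Sigma$. Also,
$$1-\langle\mu(s),\mu(s')\rangle=\tfrac12\|\mu(s)-\mu(s')\|^2\le8k^6(s-s')^2.$$
Therefore $Q_z(u,v)\le24\cdot121k\cdot8k^6\cdot4k^2\,\Sigma\le10^5k^9\Sigma$.

For $y\in Y$, (5) gives $\alpha_z\le M^{-1}M^{\max\{u_y,v_y\}-L}$. Hence $\alpha_z\Sigma\le\mathcal E(u,v)/M$. Summing over $z$,
$$\sum_z\alpha_zQ_z(u,v)\le\frac{10^5k^{10}}M\,\mathcal E(u,v)\le\frac{\mathcal E(u,v)}{8\ln M},$$
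since $M=k^{11}$ and $k$ is large. ∎

### 6.3 Proof of Lemma 7

Here the code at each level is adapted to the weight that lies below it. For $\ell\in[L]$, let
$$b_\ell=\frac kL+M^{L-\ell+1}\sum_{i:\ a_i\le M^{\ell-1-L}}a_i.$$
The nonzero contributions of a fixed $i$ form a geometric sequence with ratio $1/M$ and terms at most $1$. Hence $\sum_\ell b_\ell\le k+2m=2k$.

Let $\alpha$ be induced by $a$ and a sample. If $u^\alpha_z\le\ell-1$, then by (5) every $a_i$ that contributes to $\alpha_z$ is at most $M^{\ell-1-L}$. Thus
$$\sum_{z:\ u_z^\alpha\le\ell-1}\alpha_z\le M^{\ell-1-L}b_\ell.\tag{7}$$

**The code.** Define angles and unit vectors by
$$\theta_{\ell,y}(u)=\min\Big\{1,\frac{(u_y-\ell)_+}{\sqrt{b_\ell}}\Big\},\qquad\Psi_\ell(u)=\bigotimes_{y=1}^k\big(\cos\theta_{\ell,y}(u),\sin\theta_{\ell,y}(u)\big).$$
Let $G(u)=(\sqrt{b_\ell}\,\Psi_\ell(u))_{\ell\in[L]}$. Write
$$K_\ell=\langle\Psi_\ell(u),\Psi_\ell(v)\rangle=\prod_y\cos\big(\theta_{\ell,y}(v)-\theta_{\ell,y}(u)\big).$$
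All factors lie in $(0,1]$, and $1-\cos x\le x^2/2$. Therefore
$$1-K_\ell\le\frac1{2b_\ell}\sum_y\big((v_y-\ell)_+-(u_y-\ell)_+\big)^2.\tag{8}$$

Given $u$ and $z$, consider the levels $\ell=\lceil u_z\rceil+i\le L$ with $i\ge1$. At these levels, the $z$-th factor of $\Psi_\ell(u)$ is $(1,0)$. Let $\Psi_\ell^z(u)$ be obtained by replacing that factor with $(0,1)$. Let $c_{u,z}$ equal
$$25\big(\Psi_\ell(u)/\sqrt{b_\ell}-\Psi^z_\ell(u)/i\big)$$
in these blocks, and zero elsewhere. Summing over these levels,
$$Q_z(u,v)=25\sum_\ell\Big(1-K_\ell+\frac{\sqrt{b_\ell}}i\,K_\ell\tan\theta_{\ell,z}(v)\Big).\tag{9}$$

**Proof of (C1).** We have $\|G(u)\|^2\le2k$ and $\|c_{u,z}\|^2\le625(L^2/k+\pi^2/6)\le300^2$. By (8), each block of $G$ is $1$-Lipschitz, so $G$ is $\sqrt L$-Lipschitz.

**Proof of (C2).** Every summand in (9) is nonnegative. Consider one with $v_z-\ell\ge i$. If $\theta_{\ell,z}(v)=1$, then $K_\ell\le\cos1$, and the summand is at least $2/5$. Otherwise $\sqrt{b_\ell}\tan\theta_{\ell,z}(v)\ge v_z-\ell\ge i$, and the summand is at least $1$.

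Let $\delta=v_z-u_z>5$. The condition $v_z-\ell\ge i$ holds for all $1\le i\le(\delta-1)/2$, and there are at least $\delta/5$ such integers. Hence $Q_z(u,v)\ge2\delta$.

**Proof of (C3).** Let $u=u^\alpha$. We bound the two parts of (9) separately, leaving out the factor $25$.

By (7) and (8), the terms $1-K_\ell$ contribute at most
$$\frac1{2M}\sum_y\sum_\ell M^{\ell-L}\big((v_y-\ell)_+-(u_y-\ell)_+\big)^2.$$
Fix $y$ and put $t=\max\{u_y,v_y\}$. Only levels $\ell<t$ contribute. If $t-\ell\in(j,j+1]$ for an integer $j\ge0$, the corresponding term is at most
$$M^{t-L}M^{-j}(j+1)^2\min\{(u_y-v_y)^2,1\}.$$
Since $\sum_{j\ge0}M^{-j}(j+1)^2\le2$, this part is at most $\mathcal E(u,v)/M$.

For the other part,
$$\sqrt{b_\ell}\,K_\ell\tan\theta_{\ell,z}(v)\le\sqrt{b_\ell}\sin\theta_{\ell,z}(v)\le(v_z-\ell)_+.$$
The sum of these bounds over $\ell\ge u_z+1$ vanishes unless $\delta=v_z-u_z>1$, and is then at most $\delta^2$. For such $z$,
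$$\alpha_z\delta^2\le M^{v_z-L}\,\delta^2M^{-\delta}\le M^{v_z-L}/M,$$
because $\delta^2M^{-\delta}$ decreases on $[1,\infty)$. So this part is also at most $\mathcal E(u,v)/M$.

In total, $\sum_z\alpha_zQ_z(u,v)\le50\,\mathcal E(u,v)/M$. For $M=4000$, we have $50/M\le1/(8\ln M)$. ∎

## 7 Proof of Theorems 3 and 4

Both upper bounds follow from one lemma. It requires stability only with respect to the second half of the sample, where the weights (2) satisfy
$$a_i\le2\epsilon/\sqrt m\qquad(i>n).\tag{10}$$

**Lemma 8.** *Let $a$ be given by (2). Suppose that $w_S$ is an $(a,\epsilon)$-ERM for every $S$, and that replacing any one example $z_i$ with $i>n$ moves $w_S$ by at most $\beta$. Then*
$$\mathbb EF(w_S)-\min F\le\beta+\frac{1+4\ln(1/\epsilon)}{\sqrt m}.$$

**Deducing Theorem 3.** The regularizer takes values in $[0,\epsilon/2]$, so $w_S$ is an $(a,\epsilon)$-ERM. In both cases of the theorem, the objective is $\epsilon$-strongly convex. Replacing $z_i$ changes it by a $2a_i$-Lipschitz function. As in [3, 16], the two minimizers $w,w'$ then satisfy
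$$\epsilon\|w-w'\|^2\le2a_i\|w-w'\|.$$
By (10), Lemma 8 applies with $\beta=4/\sqrt m$.

**Deducing Theorem 4.** By (1), GD returns an $(a,\epsilon)$-ERM. For stability we follow [2]. Let $s_t$ be the distance at time $t$ between two runs whose samples differ only in $z_i$. Projection is nonexpansive, and the subgradients of the unchanged losses are monotone. Therefore
$$s_t^2\le s_{t-1}^2+4\eta a_is_{t-1}+4\eta^2.$$
Thus $s=\max_ts_t$ satisfies $s^2\le4\eta Ta_is+4\eta^2T$, which gives $s\le4\eta Ta_i+2\eta\sqrt T$. By (10), Lemma 8 applies with $\beta=24/\sqrt m+2\eta\sqrt T$.

### 7.1 Proof of Lemma 8

Let $\xi_i=\mathbb Ef(w_S,z_i)$. For $0\le j\le n$ we have $\sum_{i>j}a_i=\rho^j$. Define
$$t_j=\rho^{-j}\sum_{i>j}a_i\xi_i,\qquad\bar w_j=\mathbb E[w_S\mid z_1,\dots,z_j].$$
For $j\ge1$, let $d_j=\mathbb E\|\bar w_j-\bar w_{j-1}\|$. The sequence $\bar w_j$ is a martingale in the unit ball. Orthogonality of its increments gives $\sum_jd_j^2\le1$, and so $\sum_{j=1}^nd_j\le\sqrt n$.

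**The endpoints.** Comparing $w_S$ with a population minimizer gives $t_0\le\min F+\epsilon$. For $i>n$, exchanging $z_i$ with an independent copy gives $\mathbb EF(w_S)\le\xi_i+\beta$. Hence
$$\mathbb EF(w_S)\le t_n+\beta.\tag{11}$$

**One step.** By Jensen's inequality, $\mathbb Ef(\bar w_j,z_i)\le\xi_i$ for $i\le j$. By independence, $\mathbb Ef(\bar w_j,z_i)=\mathbb EF(\bar w_j)$ for $i>j$. Comparing $w_S$ with $\bar w_j$ therefore yields
$$\sum_{i=1}^ma_i\xi_i\le\mathbb EF_{S,a}(\bar w_j)+\epsilon\le\sum_{i\le j}a_i\xi_i+\rho^j\,\mathbb EF(\bar w_j)+\epsilon.$$
That is, $t_j\le\mathbb EF(\bar w_j)+\epsilon\rho^{-j}$. For $j<n$, we also have
$$\mathbb EF(\bar w_j)=\mathbb Ef(\bar w_j,z_{j+1})\le\mathbb Ef(\bar w_{j+1},z_{j+1})+d_{j+1}\le\xi_{j+1}+d_{j+1}.$$
By the choice of weights, $t_j=(1-\rho)\xi_{j+1}+\rho\,t_{j+1}$. Combining these three facts,
$$t_{j+1}-t_j=(\rho^{-1}-1)(t_j-\xi_{j+1})\le(\rho^{-1}-1)d_{j+1}+\epsilon\big(\rho^{-j-1}-\rho^{-j}\big).$$

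**Summation.** Sum over $0\le j<n$ and use $\rho^n=\epsilon\sqrt m$. This gives
$$t_n\le\min F+(\rho^{-1}-1)\sqrt n+\frac1{\sqrt m}.$$
Let $\tau=\ln(1/\rho)$, so that $0\le\tau\le\ln(1/\epsilon)/n$. Since $n\ge m/3$,
$$2\tau\sqrt n\le\frac{4\ln(1/\epsilon)}{\sqrt m}.$$
If $\tau\le1$, then $\rho^{-1}-1\le2\tau$, and (11) proves the lemma. If $\tau>1$, the claimed bound exceeds $2$ and holds trivially. ∎
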